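# A SHORT PROOF OF MEAN CONSISTENCY FOR THE WEIGHTED ESTIMATOR IN FIXED DESIGN REGRESSION WITH m–END ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short, self-contained proof of the theorem of Xu, Wu, Zhang, Jiang and Wang (2018) on fixed design regression with m-extended negatively dependent (m-END) errors. If the errors are centered and have bounded $p$-th moments for some $p>1$, then, under the usual conditions on the weights, the weighted estimator is consistent in $p$-th mean at continuity points of the regression function. The proof bounds a sum by two products, to which the definition of the dependence applies directly. It needs no tail estimate and no previously known Rosenthal or Marcinkiewicz–Zygmund type inequality, and it treats all $p>1$ together. A uniform version, for continuous functions on compact sets under uniform conditions on the weights, is applied to the nearest neighbor estimator.

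*Mathematics subject classification (2010):* 62G05, 60E15.

*Keywords and phrases:* m-END random variables, weighted regression estimator, mean consistency, moment inequality.

## 1. Introduction

We begin with the two notions of dependence used in this note. They are due to Liu (2009) and Wang et al. (2016), respectively.

DEFINITION 1.1. Random variables $\xi_1,\ldots,\xi_k$ are *extended negatively dependent* (END) with constant $M\geqslant 1$ if, for all real $u_1,\ldots,u_k$,

$$P\Big(\bigcap_{i=1}^k\{\xi_i>u_i\}\Big)\leqslant M\prod_{i=1}^kP(\xi_i>u_i),\qquad P\Big(\bigcap_{i=1}^k\{\xi_i\leqslant u_i\}\Big)\leqslant M\prod_{i=1}^kP(\xi_i\leqslant u_i). \tag{1.1}$$

DEFINITION 1.2. Let $m$ be a positive integer. A sequence $\{\xi_n,n\geqslant1\}$ is *m-END* with constant $M$ if $\{\xi_i,i\in J\}$ is END with constant $M$ for every finite set $J$ of indices whose distinct elements differ by at least $m$.

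As usual, one constant $M$ serves for all subfamilies. Without this convention a single random sign repeated forever would be END, and averaging could not give consistency. When $M>1$ the covariances may be positive, so even the second moment of a sum cannot be bounded by just discarding the cross terms.

The model under study is

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad 1\leqslant i\leqslant n. \tag{1.2}$$

Here $g$ is an unknown real function on $A\subset\mathbb R^q$ and the points $x_{ni}\in A$ are nonrandom. For each $n$, the vector $(\varepsilon_{n1},\ldots,\varepsilon_{nn})$ is distributed as the first $n$ terms of a sequence $\{\varepsilon_i,i\geqslant1\}$. Given nonrandom real weights $W_{ni}(x)$, one estimates $g(x)$ by

$$g_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\qquad x\in A. \tag{1.3}$$

The consistency of (1.3) is known for many kinds of errors. Georgiev (1988) treated independent errors; Roussas (1989) treated mixing errors; Liang and Jing (2005) considered negatively associated errors; Yang et al. (2012) considered negatively orthant dependent errors. Xu et al. (2018) proved mean consistency for m-END errors, and He and Chen (2021) obtained related results for wavelet estimators.

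The proof of Xu et al. (2018) rests on two imported moment inequalities for END variables. One is the Rosenthal type inequality of Shen (2011). The other is a Marcinkiewicz–Zygmund type inequality for exponents below 2, for which they refer to the method of Chen et al. (2014). The shortest earlier route to such inequalities that we know follows Fuk and Nagaev (1971); see Shen (2011) and Zhang (2016, Theorem 3.1). One truncates at a variable level, optimizes an exponential Markov bound, ties the truncation level to the size of the deviation, and integrates the resulting tail estimate.

Our aim is to replace that route by one pointwise inequality: for real $u_i$ and $p\geqslant1$,

$$\sum_i u_i\leqslant p\prod_i e^{\min(u_i,1)/p}+\prod_i\max(u_i,1). \tag{1.4}$$

The $p$-th power of each product is again a product of nonnegative monotone functions of single variables. Its expectation is therefore controlled directly by (1.1). There is no parameter to optimize, no tail bound to integrate, and no distinction between $p<2$ and $p\geqslant2$.

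The ingredients have earlier sources. Latała (1997) estimated moments of sums of independent nonnegative or symmetric variables by products. Our use of $1+\sum a_i\leqslant\prod(1+a_i)$ is the one made by Hitczenko and Montgomery-Smith (1998, Theorem 3.1) in the independent nonnegative case. The exponential moment of a truncated sum is classical, and the splitting $u=\min(u,y)+(u-y)^+$ occurs in Zhang (2016). The division of indices by residue and by sign, and the standard estimate of the bias, are as in Xu et al. (2018). What this note adds is the combination (1.4) at a single truncation level, which handles centered END sums without symmetrization.

Throughout, $u\wedge v=\min(u,v)$, $u\vee v=\max(u,v)$, $u^+=u\vee0$, $u^-=(-u)^+$ and $\|X\|_p=(E|X|^p)^{1/p}$. We write $\|x\|$ for the Euclidean norm, $I(\cdot)$ for an indicator and $c(g)$ for the set of continuity points of $g$ in $A$. Section 2 contains two lemmas. The results are stated in Section 3 and proved in Section 4.

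## 2. Some lemmas

The first lemma is the integrated form of (1.1). It is well known (see Chen et al. (2010)), and we include the proof.

LEMMA 2.1. *Let $\xi_1,\ldots,\xi_k$ be END with constant $M$. If the continuous functions $f_i:\mathbb R\to[0,\infty)$ are all nondecreasing or all nonincreasing, then*

$$E\prod_{i=1}^kf_i(\xi_i)\leqslant M\prod_{i=1}^kEf_i(\xi_i).$$

*Proof.* By taking limits, (1.1) extends to $u_i\in[-\infty,\infty]$. In the nondecreasing case each event $\{f_i(\xi_i)>t_i\}$ has the form $\{\xi_i>u_i\}$, so Tonelli's theorem gives

$$E\prod_if_i(\xi_i)=\int_{(0,\infty)^k}P\Big(\bigcap_i\{f_i(\xi_i)>t_i\}\Big)dt\leqslant M\prod_i\int_0^\infty P(f_i(\xi_i)>t_i)\,dt_i=M\prod_iEf_i(\xi_i).$$

In the nonincreasing case use the events $\{f_i(\xi_i)\geqslant t_i\}$, which have the form $\{\xi_i\leqslant u_i\}$. □

The second lemma is the only estimate of the random error that we need.

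LEMMA 2.2. *Let $p\geqslant1$ and $s=p\wedge2$. Let $\{\varepsilon_i,i\geqslant1\}$ be m-END with constant $M$, with $E\varepsilon_i=0$ and $\|\varepsilon_i\|_p\leqslant K<\infty$ for all $i$. Then, for all real $w_1,\ldots,w_n$,*

$$\Big\|\sum_{i=1}^nw_i\varepsilon_i\Big\|_p\leqslant4m(p+1)(eM)^{1/p}K\Big(\sum_{i=1}^n|w_i|^s\Big)^{1/s}. \tag{2.1}$$

*Proof.* We may assume that $t=K(\sum_i|w_i|^s)^{1/s}$ is positive. Put $X_i=w_i\varepsilon_i/t$. Since $\|X_i\|_s\leqslant\|X_i\|_p\leqslant K|w_i|/t\leqslant1$, both $E|X_i|^s$ and $E|X_i|^p$ are at most $(K|w_i|/t)^s$. Hence

$$\sum_{i=1}^nE|X_i|^s\leqslant1,\qquad\sum_{i=1}^nE|X_i|^p\leqslant1. \tag{2.2}$$

Divide $\{1,\ldots,n\}$ into at most $2m$ classes, according to the residue of $i$ modulo $m$ and to whether $w_i\geqslant0$ or $w_i<0$. For one class $J$, set

$$S=\sum_{i\in J}X_i,\qquad U=\prod_{i\in J}e^{X_i\wedge1},\qquad V=\prod_{i\in J}(X_i\vee1)^p.$$

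We have $\sum a_i\leqslant\prod(1+a_i)$ for $a_i\geqslant0$, and $\log U=p\log U^{1/p}\leqslant pU^{1/p}$. Therefore

$$S=\sum_{i\in J}(X_i\wedge1)+\sum_{i\in J}(X_i-1)^+\leqslant pU^{1/p}+V^{1/p}, \tag{2.3}$$

which is (1.4). The factors of $U$ and $V$ are bounded by means of

$$e^{u\wedge1}\leqslant1+u+|u|^s,\qquad(u\vee1)^p\leqslant1+|u|^p,\qquad u\in\mathbb R.$$

The second inequality is clear. The first follows from $e^u\leqslant1+u+u^2$ when $|u|\leqslant1$, while its right side is at least $3$ when $u>1$ and at least $1$ when $u<-1$.

The variables $\varepsilon_i$, $i\in J$, are END, and their weights have a common sign. So Lemma 2.1 applies to both products. With $EX_i=0$, $1+a\leqslant e^a$ and (2.2), it gives

$$EU\leqslant M\prod_{i\in J}(1+E|X_i|^s)\leqslant eM,\qquad EV\leqslant M\prod_{i\in J}(1+E|X_i|^p)\leqslant eM.$$

By (2.3) and Minkowski's inequality, $\|S^+\|_p\leqslant(p+1)(eM)^{1/p}$. Replacing each $w_i$, $i\in J$, by $-w_i$ gives the same bound for $\|S^-\|_p$. Adding these bounds over the classes and multiplying by $t$ proves (2.1). □

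REMARK 2.1. The choice of $t$ was used only through (2.2). Taking $w_i=1$ and the least $t$ for which (2.2) holds, we obtain, for centered m-END variables with finite $p$-th moments,

$$E\Big|\sum_{i=1}^n\varepsilon_i\Big|^p\leqslant eM\,[4m(p+1)]^p\max\Big\{\sum_{i=1}^nE|\varepsilon_i|^p,\ \Big(\sum_{i=1}^nE|\varepsilon_i|^s\Big)^{p/s}\Big\}.$$

This is the Marcinkiewicz–Zygmund type inequality for $1\leqslant p\leqslant2$ and the Rosenthal type inequality for $p\geqslant2$. Thus the same argument proves Lemmas 2.2 and 2.3 of Xu et al. (2018), with an explicit constant.

## 3. Main results

For a set $B\subset A$, consider the following conditions on the weights, with limits taken as $n\to\infty$:

$(A_1)$ $\sup_{x\in B}\big|\sum_{i=1}^nW_{ni}(x)-1\big|\to0$;

$(A_2)$ $\sup_{x\in B}\sum_{i=1}^n|W_{ni}(x)|\leqslant C$ for some finite $C$ and all $n$;

$(A_3)$ $\sup_{x\in B}\max_{1\leqslant i\leqslant n}|W_{ni}(x)|\to0$;

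$(A_4)$ $\sup_{x\in B}\sum_{i=1}^n|W_{ni}(x)|\,|g(x_{ni})-g(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

THEOREM 3.1. *In model (1.2), let $\{\varepsilon_n,n\geqslant1\}$ be m-END with mean zero and $\sup_nE|\varepsilon_n|^p<\infty$ for some $p>1$. If $x\in c(g)$ and $(A_1)$–$(A_4)$ hold with $B=\{x\}$, then for every $r\in(0,p]$,*

$$E|g_n(x)-g(x)|^r\to0. \tag{3.1}$$

THEOREM 3.2. *Let the errors be as in Theorem 3.1. If $A$ is compact, $g$ is continuous on $A$, and $(A_1)$–$(A_4)$ hold with $B=A$, then for every $r\in(0,p]$,*

$$\sup_{x\in A}E|g_n(x)-g(x)|^r\to0. \tag{3.2}$$

REMARK 3.1. For $B=\{x\}$, conditions $(A_1)$, $(A_2)$ and $(A_4)$ are $(H_2)$, $(H_3)$ and $(H_5)$ of Xu et al. (2018). Their remaining hypothesis is either $\sum_iW_{ni}^2(x)\to0$ or $\sum_i|W_{ni}(x)|^p\to0$ for some $p\in(1,2]$, and each of these implies $(A_3)$. Hence Theorem 3.1 contains both parts of their Theorem 3.1 (take $p=2$, or $p=r>2$). It also contains their Theorem 3.2 (take $r=p\leqslant2$), in which $x\in c(g)$ is understood. Likewise, Theorem 3.2 contains their Theorems 3.3 and 3.4, once a misprint is corrected as in Remark 3.2 below.

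We next apply this to the nearest neighbor estimator. Let $A=[0,1]$ and $x_{ni}=i/n$, and let $k_n\in\{1,\ldots,n\}$. Denote by $d_n(x)$ the $k_n$-th smallest of the numbers $|x_{ni}-x|$, $1\leqslant i\leqslant n$, and put

$$W_{ni}(x)=k_n^{-1}I(|x_{ni}-x|\leqslant d_n(x)). \tag{3.3}$$

COROLLARY 3.1. *Let the errors be as in Theorem 3.1, let $g$ be continuous on $[0,1]$, and let the weights be (3.3). If $k_n\to\infty$ and $k_n/n\to0$, then (3.2) holds for every $r\in(0,p]$. In particular, one may take $k_n=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$.*

REMARK 3.2. The uniform condition $(H_3')$ of Xu et al. (2018) is printed as $\sup_{x\in A}|\sum_iW_{ni}(x)|\leqslant C$. The absolute value must stand inside the sum, as it does in their $(H_3)$ and in $(A_2)$.

To see this, take $g(x)=x$, zero errors, and the weights (3.3) with $k=k_n=\lfloor n^{3/4}\rfloor$. For $n\geqslant16$, subtract $n/k^2$ from $W_{ni}(0)$ when $i\leqslant k$, and add $n/k^2$ when $k<i\leqslant2k$. These changes sum to zero, their squares sum to $2n^2/k^3\to0$, and they involve only design points in $[0,2k/n]$. So all the printed uniform conditions hold, with $p=2$. But $g_n(0)$ has increased by exactly $1$, and thus $g_n(0)-g(0)\to1$.

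## 4. Proofs of the main results

*Proof of Theorems 3.1 and 3.2.* Let $B$ be the set named in the theorem. In both cases $g$ is bounded on $B$. By continuity at the given point, or by uniform continuity on $A$,

$$\omega(a):=\sup\{|g(y)-g(x)|:x\in B,\ y\in A,\ \|y-x\|\leqslant a\}\to0\quad\text{as }a\downarrow0.$$

Write $g_n(x)-g(x)=Z_n(x)+b_n(x)$, where

$$Z_n(x)=\sum_{i=1}^nW_{ni}(x)\varepsilon_{ni},\qquad b_n(x)=\sum_{i=1}^nW_{ni}(x)\big(g(x_{ni})-g(x)\big)+g(x)\Big(\sum_{i=1}^nW_{ni}(x)-1\Big).$$

In the first sum of $b_n(x)$, the terms with $\|x_{ni}-x\|\leqslant a$ contribute at most $C\omega(a)$ in absolute value, by $(A_2)$. The rest of $b_n(x)$ tends to zero uniformly on $B$, by $(A_4)$ and $(A_1)$. Letting $n\to\infty$ and then $a\downarrow0$ gives $\sup_{x\in B}|b_n(x)|\to0$.

The variable $Z_n(x)$ is distributed as $\sum_iW_{ni}(x)\varepsilon_i$. With $s=p\wedge2>1$, conditions $(A_2)$ and $(A_3)$ give

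$$\sup_{x\in B}\sum_{i=1}^n|W_{ni}(x)|^s\leqslant C\sup_{x\in B}\max_{1\leqslant i\leqslant n}|W_{ni}(x)|^{s-1}\to0.$$

Hence $\sup_{x\in B}\|Z_n(x)\|_p\to0$ by Lemma 2.2. For $0<r\leqslant p$, the inequalities of Jensen and Minkowski now yield

$$\sup_{x\in B}E|g_n(x)-g(x)|^r\leqslant\sup_{x\in B}\big(\|Z_n(x)\|_p+|b_n(x)|\big)^r\to0.\qquad\square$$

*Proof of Corollary 3.1.* At most two design points lie at any given distance from $x$, so either $k_n$ or $k_n+1$ of the weights (3.3) are nonzero. Thus $0\leqslant W_{ni}(x)\leqslant1/k_n$ and $1\leqslant\sum_iW_{ni}(x)\leqslant1+1/k_n$. This gives $(A_1)$–$(A_3)$ with $B=[0,1]$.

Each $x\in[0,1]$ lies in an interval $[j/n,(j+k_n)/n]$ with $j\in\{0,\ldots,n-k_n\}$, and this interval contains at least $k_n$ design points. Hence $d_n(x)\leqslant k_n/n$, and the sum in $(A_4)$ vanishes for all $x$ as soon as $k_n/n\leqslant a$. Theorem 3.2 applies. □
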